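# How Simple Can Grammar Equivalence Be in Language Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Stephan showed that several kinds of language learning are restricted in Friedberg numberings but not in numberings whose grammar equivalence problem is recursive in the halting problem $K$. We ask which oracles can replace $K$. Throughout, the numbering contains all recursively enumerable (r.e.) languages and may depend on the class to be learnt. For conservative learning, the sufficient oracles are exactly those which compute a high r.e. set. For prudent learning, an r.e. oracle suffices iff it is high. For finite and non U-shaped explanatory learning, $K$ is necessary. For monotonic and strong monotonic explanatory learning, $K$ is not enough: the oracle has to compute $K'$. We also answer a question of Jain and Stephan by showing that total learners which are consistent on the class to be learnt lose no power in Friedberg numberings.

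## 1 Introduction

In Gold's model of learning [7], a machine reads a listing of an r.e. language and conjectures grammars along the way. It learns the language *explanatorily* if its conjectures converge to one correct grammar. The grammars are indices in a numbering, called the hypotheses space. If this numbering is acceptable, then deciding whether two grammars generate the same language is as hard as $K'$, the jump of the halting problem. At the other extreme are the numberings of Friedberg [5], which list every r.e. language exactly once.

Freivalds, Kinber and Wiehagen [4] studied the learning of functions in one-one numberings. For languages, Jain and Stephan [8] proved that each explanatorily learnable class is learnable in a suitable Friedberg numbering. They showed that this fails for finite, prudent, conservative, non U-shaped, monotonic and strong monotonic learning. For the first four of these criteria they restored full learning power by using *Ke-numberings*, in which grammar equivalence is $K$-recursive.

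These results do not say whether the halting problem is needed, nor whether it is enough for the two kinds of monotonicity. Say that an oracle $A$ *suffices* for a criterion if every class learnable under it remains so in some numbering of all r.e. languages with $A$-recursive grammar equivalence. We show that the six criteria fall into three levels.

For prudent and conservative learning, $K$ can be replaced by any high r.e. set, and highness is necessary (Theorems 4, 6 and 7). Some high r.e. sets do not compute $K$ [15], so this strictly improves Theorems 21 and 23 of [8]. In contrast, $K$ is optimal for finite and non U-shaped learning (Proposition 9 and Theorem 10). Finally, there is a strong monotonically learnable class whose monotonic learning requires an equivalence problem as hard as that of an acceptable numbering (Theorem 11). Thus the failure of monotonicity in Friedberg numberings [8, Theorem 20] extends to Ke-numberings and beyond.

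Jain and Stephan also showed that two versions of consistent learning are unrestricted in Friedberg numberings, and left open the third version, **RCons**. The construction for Theorem 4 settles this case (Theorem 8).

Two later papers treat related questions. The study of optimal numberings [9] asks when one numbering serves all learnable classes, whereas our numberings may depend on the class. Jain, Stephan and Teutsch [10] showed that, in a numbering of all partial-recursive *functions*, equality of domains together with $K$ computes $K'$. We require only that all r.e. *sets* occur, as in [8], so our lower bounds have to come from the constraints on the learner.

**Summary of Results.**

| Criterion | Known from [8] | $A$ suffices iff |
|---|---|---|
| **RCons** | Friedberg case open | no condition on $A$ |
| conservative | $K$ suffices, $\emptyset$ does not | $A$ computes a high r.e. set |
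| prudent | $K$ suffices, $\emptyset$ does not | $A$ is high (for r.e. $A$) |
| finite, non U-shaped | $K$ suffices, $\emptyset$ does not | $K\le_T A$ |
| monotonic, strong monotonic | $\emptyset$ does not suffice | $K'\le_T A$ |

## 2 Notation and Preliminaries

For recursion theory we refer to Soare [15]. We fix an acceptable numbering $\varphi$ with domains $W_e$, and recursive bijective tupling functions $\langle\cdots\rangle$ whose value is at least each argument. Finite sets and sequences are identified with their codes. The symbol $\subset$ denotes proper inclusion. $\mathcal F$ is the class of finite sets, and $\mathcal I$ is the class of sets $\{x:x<n\}$ with $n\in\mathbb N$.

A numbering $\psi$ gives a uniformly r.e. sequence of sets $W^\psi_i$, with finite approximations $W^\psi_{i,s}\subseteq\{0,\dots,s\}$. It is *universal* if every r.e. set occurs in it. Its equivalence problem is
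$$E_\psi=\{\langle i,j\rangle:W^\psi_i=W^\psi_j\}.$$
A set $A$ is *high* if $K'\le_T A'$. By Martin's theorem [13], every high set computes a function which dominates all recursive functions.

A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which all members of $L$ occur. The first $n$ entries of a text $T$ form $T[n]$. The set of numbers occurring in a finite sequence $\sigma$ is $\mathrm{content}(\sigma)$, and $Seg(L)=\{\sigma:\mathrm{content}(\sigma)\subseteq L\}$. A *learner* is a total recursive map from finite sequences to $\mathbb N\cup\{?\}$. Since a learner can repeat its last conjecture, we assume that ? occurs only before the first conjecture. We put $W^\psi_?=\emptyset$.

**Definition 1.** A learner $M$ *identifies* a class $\mathcal L$ in $\psi$ if, on every text for every $L\in\mathcal L$, it converges to a $\psi$-grammar for $L$ [7]. **TxtEx** is the collection of classes identifiable in $\varphi$. The following constraints can be added [1, 2, 8, 11, 14]. Here $T$ ranges over texts for languages $L\in\mathcal L$, and $H_n=W^\psi_{M(T[n])}$.

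- *Finite:* the first conjecture on $T$ is never changed.
- *Prudent:* $M$ identifies every language for which it ever outputs a grammar.
- *Conservative:* if $M(T[n])\ne{?}$ and $\mathrm{content}(T[n+1])\subseteq H_n$, then $M(T[n+1])=M(T[n])$.
- **RCons:** $\mathrm{content}(T[n])\subseteq H_n$ for all $n$. Recall that $M$ is total.
- *Non U-shaped:* $H_n=L$ implies $H_{n+1}=L$.
- *Monotonic:* $H_n\cap L\subseteq H_{n+1}$ for all $n$.
- *Strong monotonic:* $H_n\subseteq H_{n+1}$ for all $n$.

**Definition 2.** An oracle $A$ *suffices* for one of these criteria if every class learnable under it in $\varphi$ is learnable under it in some universal numbering $\psi$ with $E_\psi\le_T A$.

As $E_\varphi\le_T K'$, the oracle $K'$ always suffices.

A sequence $\sigma\in Seg(L)$ is *stabilizing* for $M$ on $L$ if $M(\sigma\tau)=M(\sigma)$ for all $\tau\in Seg(L)$. If $M$ identifies $L$, then such sequences exist, and on each of them $M$ outputs a grammar for $L$ [3, 6].

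The next lemma isolates a standard device, used also in [8].

**Lemma 3.** *For every $\Sigma_2$ predicate $P$ there is a recursive relation "$t$ is refuted for $a$ within $s$ steps", monotone in $s$, with the following property. If $P(a)$ holds, then exactly one $t$, called the witness, is never refuted for $a$. Otherwise every $t$ is refuted for $a$.*

**Proof.** Take a recursive $\{0,1\}$-valued $F$ such that $F(a,0)=0$, and $P(a)$ holds iff $F(a,s)=1$ for almost all $s$. Refute $t$ on seeing that it is not the largest number with $F(a,t)=0$. $\square$

For diagonalization we use the sets $H_d(\sigma)=\{x:\langle\sigma,x\rangle\in W_d\}$. For each learner $N$ and numbering $\psi$ there is a $d$ with $H_d(\sigma)=W^\psi_{N(\sigma)}$ for all $\sigma$. We say that $d$ *describes* $N$ in $\psi$.

## 3 Numberings with Equivalence Problem below a High Set

With a high r.e. oracle one can enumerate a language in steps and decide, for each step, whether the enumeration stops there. However, a recursive learner need not be able to find a grammar of this kind. We therefore use the oracle only for languages on which the given learner has no stabilizing sequence. The main task is to keep the finite sets at which these enumerations may stop apart from those at which the other enumerations may stop.

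The search for least stabilizing sequences below follows [3, 6]. The use of initial segments to dispose of unwanted grammars follows [5, 8, 12].

**Theorem 4.** *Let $A$ be a high r.e. set and let $\mathcal L\in\mathbf{TxtEx}$. Then $\mathcal L$ is prudently learnable in a universal numbering $\psi$ with $E_\psi\le_T A$, in which every infinite r.e. set has exactly one grammar.*

**Proof.** Let $M$ identify $\mathcal L$ in $\varphi$. Stabilizing sequences always refer to $M$. A property holds *for all large $D\subseteq L$* if there is a finite $D_0\subseteq L$ such that it holds for all finite $D$ with $D_0\subseteq D\subseteq L$. Write $L{\restriction}n$ for the set of the $n$ smallest members of $L$.

For finite $D$, let $\mu(D)$ be the least $\sigma\in Seg(D)$ such that $M(\sigma\tau)=M(\sigma)$ for all $\tau\in Seg(D)$ with $|\sigma\tau|\le card(D)$. The function $\mu$ is total and recursive. Call $D$ *restless* if
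$$\mu(D{\restriction}n)\ne\mu(D)\quad\text{for some $n$ with }card(D)/2\le n\le card(D).$$
The *colour* of a nonempty finite set is the exponent of $2$ in the prime factorization of its cardinality.

**Claim 1.** Let $L$ be infinite.

(a) If $\sigma$ is not stabilizing on $L$, then $\mu(D)\ne\sigma$ for all large $D\subseteq L$.

(b) If $\sigma$ is the least stabilizing sequence on $L$, then all large $D\subseteq L$ satisfy $\mu(D)=\sigma$ and are not restless.

(c) If there is no stabilizing sequence on $L$, then for each $e$ infinitely many sets $L{\restriction}m$ are restless and have colour $e$.

For (a), either $\sigma\notin Seg(L)$, or a fixed mind change beyond $\sigma$ is detected in all large $D$.

For (b), apply (a) to the sequences below $\sigma$. This gives an $m$ such that $\mu(D)=\sigma$ whenever $L{\restriction}m\subseteq D\subseteq L$. If $L{\restriction}2m\subseteq D\subseteq L$, then each $D{\restriction}n$ in the definition of restlessness contains $L{\restriction}m$. So $D$ is not restless.

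For (c), part (a) gives infinitely many $n$ with $\mu(L{\restriction}n)\ne\mu(L{\restriction}(n+1))$. For such $n$, all $L{\restriction}m$ with $n<m\le 2n$ are restless. If $n\ge2^{e+1}$, one of them has colour $e$. This proves Claim 1.

*Runs.* Let $V_\sigma=W_{M(\sigma)}$, with uniformly recursive increasing finite approximations $V_{\sigma,s}$. We need one proviso: if there is a least stabilizing sequence $\sigma$ on $\mathbb N$, then for this $\sigma$ only finitely many members of $\mathcal I$ have the form $V_{\sigma,s}$. This is automatic if $V_\sigma\ne\mathbb N$. Otherwise we choose $V_{\sigma,s}=\{0,\dots,2s\}\cup\{2s+2\}$ for this single $\sigma$.

Let $\mathcal S_s$ consist of the finite sets $D$ satisfying one of the following conditions:

- (S1) $D$ is restless;
- (S2) $M(\mu(D)\tau)\ne M(\mu(D))$ for some $\tau\in Seg(D)$ with $|\tau|\le s$;
- (S3) $D\in\mathcal I$ and $D=V_{\mu(D),r}$ for some $r\le s$.

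These families are uniformly recursive and increase with $s$. Let $\mathcal S$ be their union.

Stage $s$ is *$\sigma$-good* if $\mu(V_{\sigma,s})=\sigma$ and $V_{\sigma,s}\notin\mathcal S_s$. A *run* of $\sigma$ is a maximal nonempty interval of $\sigma$-good stages. We name it $(\sigma,t)$, where $t$ is its first stage. The set of names is recursive. Let $G_{\sigma,t}$ be the union of the $V_{\sigma,s}$ with $s$ in the run. If the run is endless, then $G_{\sigma,t}=V_\sigma$. If it ends, we call the finite set $G_{\sigma,t}$ a *remnant*. Let $\mathcal S^+$ consist of the members of $\mathcal S$ and all remnants. The set of codes of members of $\mathcal S^+$ is r.e.

**Claim 2.** A finite $G_{\sigma,t}$ has $\mu$-value $\sigma$, is not restless and is not in $\mathcal I$. On an infinite $G_{\sigma,t}$, the least stabilizing sequence is $\sigma$. Different runs have different sets.

The first statement follows from (S1) and (S3), and the second from Claim 1. Hence runs with equal sets belong to the same $\sigma$. Suppose $G_{\sigma,t}=G_{\sigma,t'}$ with $t<t'$. Take a stage $s$ between the two runs which is not $\sigma$-good. Then
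$$G_{\sigma,t}\subseteq V_{\sigma,s}\subseteq V_{\sigma,t'}\subseteq G_{\sigma,t'},$$
so $V_{\sigma,s}=V_{\sigma,t'}$. As $t'$ is $\sigma$-good and $\mathcal S_s\subseteq\mathcal S_{t'}$, stage $s$ is $\sigma$-good too. This contradiction proves Claim 2.

Say that $L$ is *settled on $\sigma$* if $\mu(D)=\sigma$ and $D\notin\mathcal S^+$ for all large $D\subseteq L$. There is at most one such $\sigma$. A finite set is settled on some sequence iff it is outside $\mathcal S^+$.

**Claim 3.** An infinite $L$ is settled on $\sigma$ iff $\sigma$ is the least stabilizing sequence on $L$.

The forward direction follows from Claim 1. Conversely, let $\sigma$ be the least stabilizing sequence on $L$. All large $D\subseteq L$ have $\mu(D)=\sigma$ and fail (S1) and (S2) at every stage. They also fail (S3). Indeed, if $L\ne\mathbb N$ they are outside $\mathcal I$, and if $L=\mathbb N$ the proviso applies.

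It remains to exclude the remnants of runs of $\sigma$. If $V_\sigma=L$, then almost all stages are $\sigma$-good, so there are only finitely many such remnants. If $L\not\subseteq V_\sigma$, then large $D$ are not contained in $V_\sigma$. If $V_\sigma\not\subseteq L$, then only finitely many different sets $V_{\sigma,s}$ are contained in $L$. This proves Claim 3.

Consequently every r.e. set $L$ has exactly one of four types:

1. $L\in\mathcal S^+$;
2. $L$ is settled on some $\sigma$ with $V_\sigma=L$;
3. $L$ is settled on some $\sigma$ with $V_\sigma\ne L$;
4. $L$ is infinite and has no stabilizing sequence.

The sets of type 2 are exactly the sets of endless runs. For a set of type 2, almost all stages are $\sigma$-good. Conversely, an infinite set of an endless run has type 2 by Claims 2 and 3. A finite set of an endless run is outside every $\mathcal S_s$ and, by Claim 2, is not a remnant, so it also has type 2.

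Every $L\in\mathcal L$ has type 1 or 2. For infinite $L$ this follows from Claim 3. If $L$ is finite and outside $\mathcal S^+$, then $\mu(L)$ is stabilizing on $L$ because (S2) never holds, and so $V_{\mu(L)}=L$.

Note also that "$W_e$ has type 3" is a $\Sigma_2$ predicate. Once $\sigma$ and $D_0\subseteq W_e$ are given, the condition on all finite $D$ between $D_0$ and $W_e$ is $\Pi_1$, and $V_\sigma\ne W_e$ is $\Sigma_2$.

*Use of the oracle.* There is a function $g\le_T A$ which dominates all recursive functions and for which the relation $y\le g(k)$ is r.e. To obtain it, let $\Gamma^A$ be a dominating function. Let $g(k)$ be the least $s$ such that $\Gamma^{A_s}(k)$ halts within $s$ steps with value at most $s$, using only oracle answers which are correct for $A$. Failure of a given $s$ is an r.e. event, as required.

Define finite sets $C_{e,k}$ by a partial recursive procedure. Starting from $C_{e,-1}=\emptyset$, let $C_{e,k}$ be the first restless set $D\notin\mathcal I$ of colour $e$ which is found to satisfy
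$$W_{e,k}\cup C_{e,k-1}\subset D\subseteq W_e .$$
If all $C_{e,k}$ are defined, then their union is $W_e$, which has type 4 by Claim 1(b). If $W_e\neq\mathbb N$ has type 4, then all $C_{e,k}$ are defined by Claim 1(c).

Call $k$ *late for $e$* if the computation of $C_{e,k}$ does not halt within $g(k)$ steps. Lateness is both $A$-recursive and $\Pi_1$. Apply Lemma 3 to the following predicate of $(e,m)$: the number $e$ is the least $\varphi$-grammar for $W_e$, the set $W_e$ is not $\mathbb N$, and either $m=0$ or $m-1$ is late for $e$. Put
$$J_{e,m,t}=\{k\ge m:\text{none of }m,\dots,k\text{ is late for }e\text{, and $t$ is not refuted for $(e,m)$ within $k$ steps}\},$$
$$Z_{e,m,t}=\bigcup_{k\in J_{e,m,t}}C_{e,k}.$$
Each $J_{e,m,t}$ is empty or an interval starting at $m$. These sets are uniformly r.e. and uniformly $A$-recursive.

If $Z_{e,m,t}$ is infinite, then it equals $W_e$, has type 4 and differs from $\mathbb N$. It also determines $(e,m,t)$: the number $e$ is its least grammar, $m$ is least such that no $k\ge m$ is late, and $t$ is the witness. Conversely, every set of type 4 other than $\mathbb N$ arises in this way, because $g$ dominates the running time of $k\mapsto C_{e,k}$ when this map is total.

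*The numbering.* We give $\psi$ the following grammars, coded bijectively by natural numbers.

- One *static* grammar for each $D\in\mathcal S^+\cup\mathcal I$, taken from a one-one enumeration of the codes of these sets.
- One grammar for $G_{\sigma,t}$ for each run $(\sigma,t)$.
- One grammar for a set $Y_{e,t}$ for each pair $(e,t)$. To define this set, apply Lemma 3 to the predicate "$e$ is the least $\varphi$-grammar for $W_e$, the set $W_e$ has type 3, and $x+1\in W_e$ for some $x\notin W_e$". Enumerate $W_e$ into $Y_{e,t}$ as long as $t$ is unrefuted for $e$. If $t$ is first refuted at step $s$, let $Y_{e,t}=\{0,\dots,\langle e,t,s\rangle\}$.
- One grammar for $Z_{e,m,t}$ for each triple $(e,m,t)$.
- One extra grammar for $\mathbb N$, unless $\mathbb N$ has type 2.

Inspecting the four types shows that $\psi$ is universal and that each infinite r.e. set has exactly one grammar.

*Deciding equivalence.* The extra grammar is equivalent to no other. The static sets are pairwise different, and so are the $G$-sets and the $Y$-sets. Moreover:

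- a $G$-set is outside $\mathcal I$, and is either of type 2 or a set of type 1 which is not restless;
- a $Y$-set is a nonempty member of $\mathcal I$, or a set of type 3 outside $\mathcal I$;
- a $Z$-set is empty, or restless (hence of type 1) and outside $\mathcal I$, or of type 4.

So these three families are disjoint. Four comparisons remain.

(i) *A static set $D$ and $Y_{e,t}$.* They are equal iff $D=\{0,\dots,\langle e,t,s\rangle\}$ for some $s$, and $t$ is first refuted for $e$ at step $s$. This is decidable.

(ii) *A static set $D$ and $G_{\sigma,t}$.* If $D\in\mathcal I$, they differ. Otherwise search until $D$ is found to be the remnant of some run or a member of some $\mathcal S_s$. In the first case, equality holds iff that run is $(\sigma,t)$. In the second case, no stage $r\ge s$ with $V_{\sigma,r}=D$ is $\sigma$-good. So equality holds iff the run $(\sigma,t)$ ends before $s$ with set $D$.

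(iii) *A finite set $D$, given by its code, and $Z_{e,m,t}$.* For $D=\emptyset$, equality means $m\notin J_{e,m,t}$. Otherwise, since $card(C_{e,k})>k$, it means that some $k<card(D)$ satisfies $k\in J_{e,m,t}$, $k+1\notin J_{e,m,t}$ and $C_{e,k}=D$. The oracle $A$ decides this.

(iv) *$Z_{e,m,t}$ and $Z_{e',m',t'}$ for different triples.* If $e\ne e'$, they are equal iff both are empty, because nonempty finite ones have different colours and infinite ones determine their triples. If $e=e'$, then at least one of the two $J$-sets is finite. Using $A$, find such a $J$-set, compute the code of its $Z$-set, and apply (iii).

Thus $E_\psi\le_T A$.

*The learner.* On input $\rho$, let $D=\mathrm{content}(\rho)$ and $s=|\rho|$. If $D$ is enumerated into $\mathcal S^+$ within $s$ steps, then $N$ outputs its static grammar. Otherwise, if $s$ is $\mu(D)$-good, $N$ outputs the grammar of the run of $\mu(D)$ containing $s$. In the remaining case $N$ repeats its previous output, initially ?.

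Clearly $N$ identifies all sets of type 1. On a text for a set of type 2, settled on $\sigma$, we eventually have $D\notin\mathcal S^+$ and $\mu(D)=\sigma$, and $s$ lies in the endless run of $\sigma$. So $N$ identifies these sets too, and hence it identifies $\mathcal L$. All its conjectures are for sets of types 1 and 2, so it is prudent. $\square$

## 4 Prudent, Conservative and Consistent Learning

The lower bounds in this section refine the argument of [8, Theorems 19 and 20]. They rest on a standard observation.

**Lemma 5.** *If $\psi$ is universal and $\{i:W^\psi_i\text{ is infinite}\}\le_T B'$, then $B$ is high.*

**Proof.** The sets $R_e=\{s:W_{e,s+1}\ne W_{e,s}\}$ are uniformly recursive, so $K$ decides whether $W^\psi_i\subseteq R_e$. By universality, $W_e$ is infinite iff some infinite $W^\psi_i$ is contained in $R_e$. Hence the $\Pi_2$-complete set $\{e:W_e\text{ is infinite}\}$ is r.e. in $B'$. Its complement is r.e. in $K$. Thus $K'\le_T B'$. $\square$

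**Theorem 6.** *Every oracle which computes a high r.e. set suffices for prudent learning, and every sufficient oracle is high. In particular, an r.e. oracle suffices iff it is high.*

**Proof.** The first statement follows from Theorem 4. For the second, note that $\mathcal F$ is prudently learnable in $\varphi$. Let $N$ learn it prudently in a universal $\psi$. A learner for $\mathcal F$ identifies no infinite set [7]. So $W^\psi_i$ is finite iff $i$ is equivalent to some conjecture of $N$. This condition is r.e. in $E_\psi$, and so $E_\psi$ is high by Lemma 5. $\square$

We do not know exactly which non-r.e. oracles suffice for prudent learning. For conservative learning there is a characterization covering all oracles.

**Theorem 7.** *An oracle suffices for conservative learning iff it computes a high r.e. set.*

**Proof.** The class $\mathcal F$ is conservatively learnable in $\varphi$. Suppose it is conservatively learnt in a universal $\psi$. Given a finite $D$, search for a conjecture, made on a recursive text for $D$, whose language contains $D$. One exists, and it is never abandoned on that text, so it is correct. Hence a $\psi$-grammar for $D$ can be computed from $D$. It follows that the r.e. set
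$$B=\{\langle i,s\rangle:W^\psi_{i,s}\ne W^\psi_i\}$$
is recursive in $E_\psi$. Now $W^\psi_i$ is infinite iff $\langle i,s\rangle\in B$ for all $s$. By Lemma 5, $B$ is high.

Conversely, let $A$ be high and r.e., and let $M$ learn $\mathcal L$ conservatively in $\varphi$. Construct $\psi$ and $N$ from $M$ as in Theorem 4. If $N(\rho)$ is the static grammar of $D$, then $D\subseteq\mathrm{content}(\rho)$. If it is the grammar of a run $(\sigma,t)$, then $\sigma\in Seg(\mathrm{content}(\rho))$. Say that $\rho$ *discredits* a grammar in either of these cases:

- (a) it is the static grammar of $D$, or the grammar of a run which ends before stage $|\rho|$ with set $D$, and $\mathrm{content}(\rho)\not\subseteq D$;
- (b) it is the grammar of a run $(\sigma,t)$, and $M(\sigma\tau)\ne M(\sigma)$ for some $\tau\in Seg(\mathrm{content}(\rho))$ with $|\tau|\le|\rho|$.

The new learner outputs $N(\rho)$ if it has made no conjecture yet or if $\rho$ discredits its previous conjecture. Otherwise it repeats that conjecture.

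Consider a text for $L\in\mathcal L$. A conjecture is discredited only if it misses some datum already seen. In case (b) this holds because the conservativeness of $M$ gives $\mathrm{content}(\sigma\tau)\not\subseteq V_\sigma$, while $G_{\sigma,t}\subseteq V_\sigma$. Thus the new learner is conservative.

Every wrong conjecture is discredited by all sufficiently long initial segments of the text. For a static grammar this follows from (a). For a run $(\sigma,t)$ with $\sigma$ not stabilizing on $L$, it follows from (b). If $\sigma$ is stabilizing on $L$, then $V_\sigma=L$. A wrong $G_{\sigma,t}$ is then a remnant properly contained in $L$, and (a) applies. Since $N$ converges to a correct grammar, so does the new learner. $\square$

The next result answers the question raised before Remark 25 in [8]. The point is that a learner may let its running time depend on the size of the data. It can then ensure that a conjecture which is spoiled later will contain those data.

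**Theorem 8.** *Every* **RCons**-*learnable class is* **RCons**-*learnable in some Friedberg numbering.*

**Proof.** Let $M$ be an **RCons**-learner for $\mathcal L$ in $\varphi$. Construct $\psi$ and $N$ as in Theorem 4, with $A=K$. By the description of the grammars there, $K$ decides whether $W^\psi_a\in\mathcal I$ and, if so, which member it is.

Call $a$ *admissible* if $W^\psi_a\notin\mathcal I$ and $a$ is not the grammar of a run which ends. Remnants have static grammars, so every r.e. set outside $\mathcal I$ has an admissible grammar. Apply Lemma 3 to the $K$-recursive predicate "$a$ is the least admissible grammar for $W^\psi_a$".

Define $\eta$ as follows. Its grammar $(a,w)$ enumerates $W^\psi_a$ as long as $w$ is unrefuted for $a$. If $w$ is first refuted at step $s$, its set becomes $\{0,\dots,\langle a,w,s\rangle\}$. The members of $\mathcal I$ not obtained in this way form a decidable family, and each receives one further grammar. Then $\eta$ is a Friedberg numbering. The $\eta$-grammar for $W^\psi_a$ can be found with oracle $K$, so it equals $\lim_s b(a,s)$ for a recursive $b$.

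On input $\rho$, put $a=N(\rho)$ and $s=|\rho|+\max(\mathrm{content}(\rho)\cup\{0\})$. The new learner outputs $i=b(a,s)$ if $a\neq{?}$ and one of the following holds:

- (a) $\mathrm{content}(\rho)\subseteq W^\eta_{i,s}$;
- (b) $a$ is the grammar of a run $(\sigma,t)$ with $M(\sigma\rho)=M(\sigma)$, and $i=(a,w)$ for some $w$ not refuted for $a$ within $s$ steps.

Otherwise it outputs the $\eta$-grammar for $\mathbb N$. This learner is total.

Let $\rho\in Seg(L)$ with $L\in\mathcal L$. Consistency needs an argument only in case (b). If $w$ is refuted after step $s$, then $W^\eta_i\supseteq\{0,\dots,s\}\supseteq\mathrm{content}(\rho)$. If $w$ is never refuted, then the run is endless and $W^\eta_i=V_\sigma=W_{M(\sigma\rho)}$. This set contains $\mathrm{content}(\rho)$, because $\sigma\rho\in Seg(L)$ and $M$ is consistent there.

On a text for $L$, the value $i$ converges to the $\eta$-grammar for $L$. If $L$ is finite, then (a) holds from some point on. If $L$ is infinite, then the final $a$ is the only $\psi$-grammar for $L$, and it belongs to an endless run of a stabilizing sequence. So (b) holds from some point on. $\square$

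## 5 Finite and Non U-Shaped Learning

Jain and Stephan proved that every finitely learnable class is finitely learnable in some Ke-numbering [8, Theorem 15]. They also proved that every class in **TxtEx** has a non U-shaped learner in some Ke-numbering [8, Theorem 22]. We show that neither bound can be lowered. For finite learning, a small change to the proof of their Theorem 11 is enough.

**Proposition 9.** *An oracle $A$ suffices for finite learning iff $K\le_T A$.*

**Proof.** Only necessity remains. Let $\mathcal L$ contain $\{2n,2n+1\}$ for $n\in K$, and both $\{2n\}$ and $\{2n+1\}$ for $n\notin K$. A $\varphi$-grammar for the target can be computed from its first datum.

Given a finite learner for $\mathcal L$ in $\psi$, run it on the two constant texts with entries $2n$ and $2n+1$, while enumerating $K$. Either $n$ appears in $K$, or conjectures appear on both texts. In the latter case, $n\in K$ iff the two conjectures are equivalent. So $K\le_T E_\psi$. $\square$

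For non U-shaped learning, even recognizing the grammars of the single language $\mathbb N$ can be forced to be hard.

**Theorem 10.** *There is a class $\mathcal L\in\mathbf{TxtEx}$ such that $K\le_T\{i:W^\psi_i=\mathbb N\}$ whenever $\mathcal L$ has a non U-shaped learner in $\psi$. Hence $A$ suffices for non U-shaped learning iff $K\le_T A$.*

**Proof.** For $L\ne\mathbb N$, let $gap(L)=\min(\mathbb N-L)$. Split $\mathbb N$ into consecutive intervals $I_0,I_1,\dots$ with $card(I_k)=k+2$. For $k=\langle d,n\rangle$, let $Q_k=\emptyset$ if $n\notin K$. If $n$ enters $K$ at stage $s$, let $Q_k$ consist of the sequences $\sigma$ with code below $s$ and $gap(\mathrm{content}(\sigma))\in I_k$.

Say that $d$ *requests* $x$ if there are $n$ and $\sigma\in Q_{\langle d,n\rangle}$ such that
$$\mathrm{content}(\sigma)\subset H_d(\sigma)\ne\mathbb N\quad\text{and}\quad gap(H_d(\sigma))=x.$$
In this situation $gap(\mathrm{content}(\sigma))\le x$. So if $x\in I_k$, then $d\le\langle d,n\rangle\le k$. Hence $K$ can list the finitely many requests for $x$.

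Define languages $L_0,L_1,\dots$ in order. If some $d$ which has not yet been served requests $x$, then *serve* the least such $d$ at $x$: put $L_x=H_d(\sigma)$ for the least $\sigma$ giving the request. Otherwise put $L_x=\mathbb N-\{x\}$. In both cases $gap(L_x)=x$, and $K$ computes a grammar for $L_x$ from $x$. Let
$$\mathcal L=\{L_x:x\in\mathbb N\}\cup\{\mathrm{content}(\sigma):\sigma\in Q_k\text{ for some }k\}.$$

To identify $\mathcal L$, find in the limit the gap $x$ of the target, a grammar for $L_x$, and the finite set $Q_k$ with $x\in I_k$. If the set of data seen is the content of a member of the current approximation to $Q_k$, output a canonical grammar for that set. Otherwise output the current approximation to the grammar for $L_x$. This converges correctly on all finite and infinite members of $\mathcal L$.

Now let $N$ be a non U-shaped learner for $\mathcal L$ in $\psi$, described by $d$. Then $d$ is never served. Otherwise, for some $\sigma$, both $\mathrm{content}(\sigma)$ and its proper superset $H_d(\sigma)$ would be in $\mathcal L$. One could extend $\sigma$ within its content until $N$ conjectures that content, and then continue to a text for $H_d(\sigma)$. On this text $N$ abandons a correct conjecture.

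So at each $x$ requested by $d$, a number below $d$ is served. Every number is served at most once. Hence $d$ requests only finitely many $x$.

Let $n$ be such that $\min(I_k)$, for $k=\langle d,n\rangle$, exceeds all numbers requested by $d$. This holds for almost all $n$. Only the numbers $0,\dots,k$ can be served at members of $I_k$. Thus some $x\in I_k$ has $L_x=\mathbb N-\{x\}$. Since $N$ identifies this language, there is a $\sigma$ with
$$gap(\mathrm{content}(\sigma))\in I_k\quad\text{and}\quad\mathrm{content}(\sigma)\subset W^\psi_{N(\sigma)}\ne\mathbb N.$$
Such a $\sigma$ can be found with the oracle $\{i:W^\psi_i=\mathbb N\}$. It is not in $Q_k$, as otherwise $d$ would request a number which is at least $\min(I_k)$. Therefore, if $n$ enters $K$ at all, it does so by the stage given by the code of $\sigma$. This decides $K$ for almost all $n$.

For universal $\psi$, the oracle used is recursive in $E_\psi$. The last statement of the theorem now follows from [8, Theorem 22]. $\square$

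## 6 Monotonic Learning

Theorem 34 of [8] uses the hardness of cofiniteness to restrict non U-shaped behaviourally correct learning in Ke-numberings. We also work with cofinite sets, but need two further steps. First, we force an explanatory learner to conjecture certain languages which need not be in the class. Second, we link the cofinite sets so that each of them encodes the grammar needed to examine the next. This makes the equivalence problem itself compute $K'$.

**Theorem 11.** *There is a strong monotonically learnable class $\mathcal L$ such that $E_\psi\equiv_T K'$ for every universal numbering $\psi$ in which $\mathcal L$ is monotonically learnable.*

**Proof.** For $c=\langle d,e\rangle$, the numbers $\langle c,z\rangle$ form *column* $c$. Define
$$\begin{aligned}
U_c&=\{\langle c,0\rangle\}\cup\{\langle c,2y+2\rangle:y\in W_e\},\\
P_{c,n}&=\{\langle c,1\rangle\}\cup\{\langle c,2y+2\rangle:y<n\},\\
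X_{c,n}&=U_c\cup P_{c,n}.
\end{aligned}$$
The numbers $\langle c,4n+3\rangle$ and $\langle c,4n+5\rangle$ are the two *tags of level $n$* in column $c$. Let $T_c$ be a text for $U_c$, recursive uniformly in $c$. Level $n$ of column $c$ is *passed* if
$$P_{c,n}\subseteq H_d(T_c[n]\tau)\quad\text{for some }\tau\in Seg(X_{c,n}).$$
This is an r.e. condition. The class $\mathcal L$ contains $\mathbb N$ and, for every $c$:

- the language $U_c$;
- the languages $X_{c,n}\cup\{z\}$, for all $n$ and both tags $z$ of level $n$ in column $c$;
- the language $X_{c,\ell}$, if there is a least level $\ell$ of column $c$ which is not passed.

*A strong monotonic learner.* Wait for the first datum, and let $c$ be its column. As long as all data lie in column $c$ and none is a tag, proceed as follows on input $\rho$. If $\langle c,1\rangle$ has not appeared, conjecture $U_c$. Otherwise conjecture $X_{c,m}$, for the largest $m$ such that $P_{c,m}\subseteq\mathrm{content}(\rho)$ and all levels below $m$ are seen to be passed within $|\rho|$ steps. The grammars used depend only on $c$ and $m$.

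When a first tag $z$ of column $c$ appears, say of level $n$, conjecture the union of the previous conjecture and $X_{c,n}\cup\{z\}$, and keep this grammar. Overriding these rules, switch permanently to a grammar for $\mathbb N$ as soon as a second column appears.

On every text the conjectured sets increase. The learner clearly identifies $\mathbb N$, $U_c$ and $X_{c,\ell}$. On a text for $X_{c,n}\cup\{z\}$, each conjecture before the tag is contained in the union of $U_c$ and the data, hence in the target. So the conjecture made at the tag is correct.

*Forced conjectures.* Let $N$ learn $\mathcal L$ monotonically in a universal $\psi$, and let $d$ describe $N$. Because $\mathbb N\in\mathcal L$, monotonicity gives $H_d(\sigma)\subseteq H_d(\sigma\tau)$ for all $\sigma,\tau$. In particular,
$$H_d(\sigma)\subseteq L\quad\text{whenever }L\in\mathcal L\text{ and }\sigma\in Seg(L).\tag{1}$$

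Let $c=\langle d,e\rangle$. Every level of column $c$ is passed. Otherwise the least unpassed level $\ell$ gives $X_{c,\ell}\in\mathcal L$. Then $N$ conjectures this language on some extension of $T_c[\ell]$ within it, so level $\ell$ is passed after all.

Let $h(e,n)=N(T_c[n]\tau)$ for the first $\tau$ found which shows that level $n$ is passed. The function $h$ is total and recursive. Applying (1) to the two tagged languages of level $n$ gives
$$P_{c,n}\subseteq W^\psi_{h(e,n)}\subseteq X_{c,n}\quad\text{for all }n.\tag{2}$$
For almost all $n$ we have $H_d(T_c[n])=U_c$. Therefore, for each $e$,
$$W^\psi_{h(e,n)}=X_{c,n}\quad\text{for almost all }n.\tag{3}$$

Choose $e$ with $W_e=K$. By (3), for almost all $n$, the grammars $h(e,n)$ and $h(e,n+1)$ are equivalent iff $n\in K$. Hence $K\le_T E_\psi$.

For each $e$, let $p(e)$ be the least $\psi$-grammar for $B_e=\bigcup_nX_{\langle d,e\rangle,n}$. It exists by universality. If $W_e$ is cofinite, then by (3) some $h(e,n)$ is equivalent to $p(e)$. By (2), every such $n$ exceeds all non-elements of $W_e$. Since $K\le_T E_\psi$, we obtain:

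(4) *Given $e$ and $p(e)$, where $W_e$ is cofinite, the oracle $E_\psi$ computes the code of $\mathbb N-W_e$.*

*Linking the cofinite sets.* Define a predicate $R(a,x,q)$ as follows. For $q=0$ it says that $x\in K'$. For $q>0$ it says that no $j<q$ is a $\psi$-grammar for $B_a$. This predicate is $\Sigma_2$. By Lemma 3 there is a recursive $r$ with
$$W_{r(a,x)}=\{\langle q,t\rangle:t\text{ is refuted for }(a,x,q)\}.$$
The complement of this set has exactly one member $\langle q,t\rangle$ for each $q$ with $1\le q\le p(a)$. It has one member with $q=0$ if $x\in K'$, and it has no other members. So the complement is finite, and both $p(a)$ and $K'(x)$ can be read off its code.

Take a recursive $k$ such that $W_{k(i,x)}=W_{r(\varphi_i(x+1),x)}$ if $\varphi_i(x+1)$ is defined, and $W_{k(i,x)}=\emptyset$ otherwise. By the recursion theorem there is an $i$ with $\varphi_i(x)=k(i,x)$ for all $x$. Then $f=\varphi_i$ is total and
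$$W_{f(x)}=W_{r(f(x+1),x)}\quad\text{for all }x.$$

Given $p(f(x))$, the oracle $E_\psi$ computes the complement of $W_{f(x)}$ by (4). From this it obtains $K'(x)$ and $p(f(x+1))$. Starting from the single constant $p(f(0))$, it thus computes all of $K'$. The converse reduction holds because $E_\psi$ is a $\Pi_2$ set. $\square$

Every strong monotonic learner is monotonic. So the same class settles both criteria.

**Corollary 12.** *An oracle $A$ suffices for monotonic learning iff it suffices for strong monotonic learning iff $K'\le_T A$. In particular, Ke-numberings are restrictive for both criteria.*
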